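# ROPE: Limits of Input Privacy in Exact Decentralized Kernel Learning over Public Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized kernel learning with random Fourier features lets agents converge to the centralized model without transmitting raw data, and is therefore often described as private. This paper determines how much any such algorithm can hide from a computationally unbounded observer who hears all messages. We allow arbitrary interactive randomized protocols in which the agents obtain the exact minimizer in the limit. We assume that the data and private randomness of different agents are independent, and that the linear term of each local cost has a density given the inputs. The latter holds with continuous label noise and at least as many distinct local inputs as features.

We prove that the determinant of the total Hessian must factorize over the agents on the support of the observer's posterior. This has two consequences for almost every draw of the features. For inputs from a countable set, with least-squares or logistic loss, the messages determine the inputs of all agents but at most one. For bounded continuous inputs, with least-squares loss and $n$ samples of dimension $d$ per agent, using $L\ge 2\sqrt{nd}+16d$ features confines the inputs of all agents but at most one to finite lists. Conversely, a rotating-pivot elimination (ROPE) protocol hides two agents when $L\le 2\sqrt{nd}-5$, so the threshold is asymptotically sharp for $d=o(n)$.

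**Keywords:** Decentralized kernel learning, random features, data reconstruction, information-theoretic privacy, Ax–Schanuel theorem.

## 1. Introduction

A main reason to learn over a network is that the participants do not want to hand over their records. Kernel methods make this difficult, because their solutions are expansions centered at the records themselves. Random features (RF) remove the dependence: all agents adopt one feature map and seek consensus on a coefficient vector of fixed length (Rahimi and Recht, 2007; Bouboulis et al., 2018).

Xu et al. (2021) built the algorithms DKLA and COKE on this idea and proved that they converge linearly to the centralized RF solution. They also argued that some privacy is built in, because no records are transmitted and the feature map is not one-to-one. This argument is still in use (Chang et al., 2026).

An attack on a particular algorithm would not settle the matter. A designer could respond by censoring more messages, quantizing them, adding noise that eventually cancels, or changing the iteration. We therefore ask whether *any* protocol can reach the exact RF solution and keep the raw inputs out of its messages. We answer this question for independent agents communicating over public links. The obstruction lies in computing the solution, and it is present even when publishing the solution alone would identify no input.

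### 1.1 Related work

The question connects data reconstruction, private decentralized optimization, and lower bounds for interactive computation.

**Data reconstruction.** For a class of RF models, Iurada et al. (2025) show that points whose features span the training features must lie near training inputs once the number of features sufficiently exceeds $nd$. El Mrini et al. (2024) reconstruct the data of distant nodes in gossip averaging and decentralized gradient descent. These works analyze a specified observation or algorithm. Our results cover all exact protocols, and the critical number of features is of order $\sqrt{nd}$. Our conclusions concern identifiability and do not provide an efficient attack.

**Private decentralized optimization.** Nozari et al. (2018) show that adding vanishing noise to the messages of a stable iteration cannot give differential privacy. Their argument uses the dependence of the limit point on the data. Chaudhuri et al. (2011) make the minimizer itself private by adding a random linear term to the objective. Our impossibility results persist under such linear perturbations. The change of variables in our first proof is the one used in their analysis, extended to include the local gradients.

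**Interactive computation.** Public discussion preserves the conditional independence of independent inputs. This fact underlies the classical limits on private computation and key agreement (Kushilevitz, 1992; Maurer, 1993), and we use it twice. Related limits are known for secure function computation (Tyagi et al., 2011), wiretapped gradient averaging (Gragera Garcés and Pira, 2026), and nonlinear aggregation (Yu et al., 2026). Abelson (1980) bounded the number of smooth real messages by the rank of a mixed Hessian. Luo and Tsitsiklis (1993) obtained a quadratic bound for an entry of $(A+B)^{-1}$ in a restricted algebraic model. We also use ranks of mixed derivatives, but our messages need only be measurable and may be infinite in number.

### 1.2 Contributions

We consider an unbounded observer of all messages. The impossibility results assume independent agents and a conditional density for the linear term of each cost.

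- We prove that every exact protocol forces the determinant of the total Hessian to factorize on the support of the observer's posterior (Theorem 1).
- For inputs from a countable set and almost every feature draw, we show that the inputs of all agents but at most one are determined up to ordering. This covers least-squares and logistic losses and any number of features (Theorem 2).
- For bounded continuous inputs, least-squares loss and almost every feature draw, we bound from below the numbers of real degrees of freedom that the agents disclose. Above a threshold in $L$, all agents but at most one have their inputs confined to finite lists (Theorem 3).
- We develop a ROtating-Pivot Elimination (ROPE) protocol that matches this bound up to $O(dL)$ degrees of freedom per agent (Theorem 4).

### 1.3 Organization and notation of the paper

**Organization.** Section 2 defines the learning problem and the protocols. Section 3 describes the observer's procedure and ROPE. Section 4 states the guarantees, and Section 5 concludes. The proofs are in the appendices.

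**Notation.** We write $a_+=\max(a,0)$ and $\mathrm i=\sqrt{-1}$. The space of symmetric $L\times L$ matrices has dimension
$$D=L(L+1)/2.$$
For a tuple $X$, the tuple $(X_i',X_{-i})$ has its $i$th entry replaced by $X_i'$. Densities are with respect to Lebesgue measure. Trigonometric functions act entrywise.

## 2. Problem Statement

Consider a connected network of $N\ge2$ agents. Agent $i$ holds inputs $X_i=[x_{i,1},\dots,x_{i,T_i}]\in\mathbb R^{d\times T_i}$ and labels $y_i\in\mathbb R^{T_i}$. Put $X=(X_1,\dots,X_N)$. The common feature map is
$$\phi(x)=\sqrt{2/L}\,\cos(\Omega x+b),\qquad \Omega\in\mathbb R^{L\times d},\quad b\in\mathbb R^L .$$
The pair $(\Omega,b)$ is drawn from a density, independently of the data, and is then fixed and public.

The local cost of agent $i$ is $F_i(\theta;X_i)-g_i^\top\theta$, where
$$F_i(\theta;X_i)=\frac1{T_i}\sum_{t=1}^{T_i}\psi\big(\theta^\top\phi(x_{i,t})\big)+\frac{\lambda}{2N}\|\theta\|_2^2,\qquad g_i=\frac1{T_i}\sum_{t=1}^{T_i}y_{i,t}\phi(x_{i,t})+\zeta_i .$$
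Here $\lambda>0$, and $\psi$ is convex and real-analytic with $\psi''(0)>0$. The choice $\psi(s)=s^2/2$ gives the least-squares problem of Xu et al. (2021). The choice $\psi(s)=\log(1+\exp s)$ gives logistic regression. The vector $\zeta_i$ is an optional private perturbation, independent of the data, and may be zero.

Let $\theta^*$ minimize the sum of the local costs, and define
$$H(X,\theta)=\sum_{i=1}^N\nabla^2F_i(\theta;X_i),\qquad J(X,\theta)=\det H(X,\theta)\ge\lambda^L .$$
For least squares,
$$H=\lambda I+\sum_iG_i,\qquad G_i=G_i(X_i)=\frac1{T_i}\sum_t\phi(x_{i,t})\phi(x_{i,t})^\top,\qquad \theta^*=H^{-1}\sum_i g_i .$$

Let $W_i$ consist of the dataset, perturbation and private random numbers of agent $i$. A *protocol* produces a transcript $\Pi=(\Pi_0,\Pi_1,\dots)$. The public randomness $\Pi_0$ is independent of $W=(W_1,\dots,W_N)$. The agents take turns, and each message $\Pi_k$ is a measurable function of the sender's $W_i$ and of $\Pi_0,\dots,\Pi_{k-1}$. All variables take values in standard Borel spaces. A message may be a real vector, a bit, or silence, so quantization and censoring are included.

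A protocol is *exact* if, for every $i$, the vector $\theta^*$ is almost surely a measurable function of $(W_i,\Pi)$. Any algorithm whose local iterates converge to $\theta^*$ in probability is exact. In particular, DKLA and COKE are exact under the conditions of Theorems 1 and 2 of Xu et al. (2021).

The observer knows the protocol, the features and the data distribution, and sees $\Pi$. We denote by $\mu_i$ the conditional law of $X_i$ given $\Pi$.

## 3. Algorithm Development

We first describe a procedure that an observer can apply to any protocol. We then construct a protocol that discloses nearly as little as possible.

### 3.1 Reconstruction from the transcript

For inputs from a countable set, the observer reports the most probable multiset of inputs of each agent, given the messages seen so far.

For continuous inputs in the unit cube, the observer collects the low-degree polynomial equations that the transcript imposes on $G_i$, as in Algorithm 1.

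**Algorithm 1: Candidate set for agent $i$**

1. Let $\mathbf m(Y)$ be the vector of all monomials of degree at most $L$ in the entries of $G_i(Y)$.
2. Let $\Gamma_i$ be the orthogonal projector onto the kernel of $\mathbb E[\mathbf m(X_i)\mathbf m(X_i)^\top\mid\Pi]$.
3. Output $\mathcal Y_i=\{Y\in\mathbb R^{d\times T_i}:\Gamma_i\mathbf m(Y)=0\}$ and the list $\mathcal L_i$ of its isolated points in $[0,1]^{d\times T_i}$.

Thus $\mathcal Y_i$ is the common zero set of the polynomials in $G_i$ of degree at most $L$ that vanish $\mu_i$-almost everywhere. It is a real-analytic set and contains $X_i$ almost surely. Define the *disclosure*
$$e_i=T_id-\dim_{X_i}\mathcal Y_i ,$$
where $\dim_{X_i}$ is the local dimension at $X_i$. Full disclosure, $e_i=T_id$, means that $X_i\in\mathcal L_i$.

### 3.2 ROPE: Rotating-pivot elimination

Least squares can be solved by publishing every $G_i$ and $g_i$ (see, e.g., Alsulaimawi, 2026). ROPE publishes less. It performs Gaussian elimination, and a designated agent $h(l)$ collects row $l$ without revealing its own contribution to that row. Broadcasts are relayed through the network, which adds no information to the transcript.

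**Algorithm 2: ROPE run at agent $i$**

**Require:** an assignment $h:\{1,\dots,L\}\to\{1,\dots,N\}$. Initialize $A_i=G_i+(\lambda/N)I$ and $r_i=g_i$.

1. For $l=1,\dots,L$:
   - If $i\ne h(l)$, broadcast the first row of $A_i$ and the first entry of $r_i$.
   - If $i=h(l)$, form the sum $(a_l,z_l^\top)$ of all agents' first rows and the sum $\rho_l$ of their first entries.
   - Delete the first row and column of $A_i$ and the first entry of $r_i$.
   - If $i=h(l)$, subtract $z_lz_l^\top/a_l$ from $A_i$ and $z_l\rho_l/a_l$ from $r_i$.
2. For $l=L,\dots,1$: if $i=h(l)$, broadcast $\theta_l^*=(\rho_l-z_l^\top\theta^*_{l+1:L})/a_l$.

At every stage $\sum_iA_i$ is a Schur complement of $H$. Hence $a_l>0$, and ROPE is exact. The number of scalars that originate at agent $i$ is
$$D+L-\sum_{l:\,h(l)=i}(L-l+1).\tag{1}$$

## 4. Theoretical Guarantees

We ask what every exact protocol must disclose, and how close ROPE comes to that limit. We use the following assumptions.

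**Assumption 1.** The variables $W_1,\dots,W_N$ are independent.

**Assumption 2.** For every $i$, the vector $g_i$ has a conditional density given $X_i$.

**Assumption 3** (digital inputs). All inputs lie in a countable subset of $\mathbb R^d$ that is fixed before the features are drawn.

**Assumption 4** (continuous inputs). Each dataset $(X_i,y_i)$ has a density on $[0,1]^{d\times T_i}\times\mathbb R^{T_i}$.

Assumption 1 allows different distributions at different agents. It excludes secret keys shared in advance. Assumptions 3 and 4 are alternatives.

Assumption 2 holds if $\zeta_i$ has a density. It also holds without perturbation, for almost every feature draw, if $y_i$ has a conditional density given $X_i$ and agent $i$ has at least $L$ distinct inputs. Indeed, the functions $(\omega,\beta)\mapsto\cos(\omega^\top x+\beta)$ are analytic and linearly independent for distinct $x$, so the local feature matrix almost surely has rank $L$.

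### 4.1 Disclosure by exact protocols

**Theorem 1 [Factorization of the Hessian determinant].** *Under Assumptions 1 and 2, for every exact protocol, $\theta^*$ is almost surely a function of $\Pi$, and the conditional law of $X$ is $\mu_1\otimes\dots\otimes\mu_N$. Moreover, almost surely,*
$$J(X',\theta^*)\,J(X^0,\theta^*)^{N-1}=\prod_{i=1}^NJ\big((X_i',X^0_{-i}),\theta^*\big)\tag{2}$$
*for all $X^0,X'\in\prod_i\operatorname{supp}\mu_i$.*

**Proof.** See Appendix A.

For example, take least squares with two agents and one feature. Then (2) reduces to $(G_1'-G_1^0)(G_2'-G_2^0)=0$, so one of the two local Hessians must become public.

**Theorem 2 [Recovery of digital inputs].** *Under Assumptions 1–3, the following holds for every $L\ge1$, almost every $(\Omega,b)$, and every exact protocol. Almost surely, for all agents $i$ but at most one, $\mu_i$ is concentrated on the reorderings of the true inputs. For these agents, the most probable multiset given $\Pi_0,\dots,\Pi_k$ is the true one for all sufficiently large $k$.*

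**Proof.** See Appendix A.

The exceptional agent may depend on the run. One exception must be allowed, since all other agents can send their costs to a single agent who announces $\theta^*$.

**Remark 1.** The learned model does not account for this disclosure. Suppose that the densities in Assumption 2 are everywhere positive, as for Gaussian perturbations. By (6) below, the posterior of $X$ given $\theta^*$ and all local gradients at $\theta^*$ then has the same null sets as the prior.

Theorem 2 exploits the fact that one real number can encode a digital dataset. Continuous inputs have $T_id$ real degrees of freedom, and the number of features becomes decisive. The next theorem is our main result.

**Theorem 3 [Disclosure of continuous inputs].** *Consider least squares under Assumptions 1, 2 and 4. Suppose that the entries of $\Omega$ are algebraically independent over $\mathbb Q$, as they are almost surely. For any exact protocol, let $\mathcal S=\{i:e_i<T_id\}$. Then, almost surely,*
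$$e_i+e_j\ge D-8dL\qquad\text{for all distinct } i,j\in\mathcal S,\tag{3}$$
*and*
$$\sum_{i\in\mathcal S}(D-e_i-9dL)_+\le D.\tag{4}$$
*Every agent outside $\mathcal S$ has $X_i\in\mathcal L_i$. The size of $\mathcal L_i$ is bounded by a constant that depends on the features and $T_i$, but not on the protocol.*

**Proof.** See Appendix B.

**Remark 2.** Finite parts of the transcript approximate these lists. Order $\mathcal L_i$ lexicographically and pad it to a fixed length. Its conditional expectation given $\Pi_0,\dots,\Pi_k$ converges to it almost surely. This applies even when every message is a single bit.

**Remark 3.** The observer can be a participant. The proofs allow any positive constants in place of the weights $1/T_i$. With equal sample sizes, a group of agents can therefore be treated as one agent, and only messages between groups need be observed. For instance, under Theorem 2, an agent whose removal disconnects the network learns the pooled inputs of all resulting components but at most one.

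### 4.2 Near-optimality of ROPE

Call agent $i$ *hidden* if, almost surely, the conditional law of each input $x_{i,t}$ given $\Pi$ has no atoms. A countable list computed from the transcript then almost surely contains none of its inputs.

**Theorem 4 [Privacy of ROPE].** *Consider least squares under Assumptions 1 and 4. Fix a set $\mathcal S$ of agents and integers $0\le\bar e_i<T_id$, $i\in\mathcal S$, such that*
$$\sum_{i\in\mathcal S}(D-\bar e_i+2L)_+\le D.\tag{5}$$
*Then there is an assignment $h$ for which ROPE hides every $i\in\mathcal S$. Moreover, almost surely, $\mu_i$ gives no mass to sets of Hausdorff dimension less than $T_id-\bar e_i$. In particular, $e_i\le\bar e_i$.*

**Proof.** See Appendix C.

Conditions (4) and (5) differ by $O(dL)$ per agent. They say that the agents who avoid full disclosure can together withhold about one symmetric matrix's worth of entries.

**Corollary 1 [Threshold in the number of features].** *Under the assumptions of Theorem 3, let $T_i=n$ for all $i$.*

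*(a) If $L\ge2\sqrt{nd}+16d$, then for every exact protocol, almost surely, $X_i\in\mathcal L_i$ for all agents but at most one.*

*(b) If $L\le2\sqrt{nd}-5$, ROPE can hide any two prescribed agents. If $L\le\sqrt{2nd}-3$, it hides all agents.*

**Proof.** In (a), $L(L-16d)\ge4nd$, so $D-8dL\ge2nd$. Two agents in $\mathcal S$ would contradict (3). In (b), take $\bar e_i=nd-1$. The first condition gives $D+4L+2\le2nd$, which implies (5) for two agents. The second gives $D+2L+1\le nd$, which makes every term in (5) zero. ∎

Xu et al. (2021) use on the order of $\sqrt T$ features, times a logarithm, for $T=Nn$ samples in total. If $N\ge16d$ and $T\ge(32d)^2$, every $L\ge\sqrt T$ falls under part (a). Assumption 2 needs no perturbation as long as $L\le n$.

**Remark 4.** Lists cannot be replaced by unique recovery in Theorem 3. Take two agents with i.i.d. samples, Gaussian label noise, $T_1d>3L$ and $T_2>L\ge2$.

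- Agent 2 publishes all inputs but its last, and an unordered pair consisting of the last input and an independent decoy. Let $P$ hold the two feature vectors of this pair. Agent 2 also publishes the component $g_2^\perp$ of $g_2$ orthogonal to them.
- Agent 1 forms the total Hessian $H_0$ without the last input, and publishes $H_0^{-1}P$ and $H_0^{-1}(g_1+g_2^\perp)$.
- Agent 2 computes $\theta^*$ by the Sherman–Morrison formula and publishes it.

Under either candidate, $\theta^*$ has a positive density on the same affine plane, so both candidates remain possible. Agent 1 has sent only $3L$ scalars and is hidden by the argument of Appendix C.

## 5. Concluding Remarks

Under our assumptions, withholding raw records does not keep them out of the transcript of an exact RF learning protocol. For digital inputs this is true with any number of features. For continuous inputs and least squares, it becomes true at $L\approx2\sqrt{nd}$ when $d=o(n)$, and ROPE nearly attains the best possible disclosure. Censoring, quantization and message noise cannot move this threshold while exact convergence is retained.

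The results are information-theoretic. We have not given explicit bounds on the list size, on the number of messages needed, or on the observer's computation. Protocols that stop at a fixed positive tolerance, that use shared secret keys, or that rely on computational hardness are not ruled out. Finding the corresponding threshold at a prescribed finite accuracy remains open.

## Appendix A. Proof of Theorem 1 and Theorem 2

We begin with the standard independence property of public discussion.

**Lemma 1.** *Suppose that $W_1,\dots,W_N$ are independent given a variable $U$, and that $\Pi_0$ is independent of $(U,W)$. Then $W_1,\dots,W_N$ are independent given $(U,\Pi)$.*

**Proof.** Given $U$ and $\Pi_0,\dots,\Pi_{k-1}$, the message $\Pi_k$ is a function of a single $W_i$. Conditioning on it changes only that factor of a product law. By induction, for bounded measurable $f_i$,
$$\mathbb E\Big[\prod_if_i(W_i)\,\Big|\,U,\Pi_0,\dots,\Pi_k\Big]=\prod_i\mathbb E\big[f_i(W_i)\mid U,\Pi_0,\dots,\Pi_k\big].$$
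Martingale convergence gives the claim. ∎

**Proof of Theorem 1.** The proof has three steps.

*Step 1: the transcript determines the local gradients.* Let
$$v_i=\nabla F_i(\theta^*;X_i)-g_i,\qquad U=(\theta^*,v_1,\dots,v_{N-1}).$$
Optimality gives $\sum_iv_i=0$. By Lemma 1 with a constant conditioning variable, the $W_i$ are independent given $\Pi$.

Given $\Pi$, exactness makes $\theta^*$ a function of $W_1$ and also a function of $W_2$. It is therefore independent of itself, hence constant. Then $v_i$ is a function of $W_i$, while $v_i=-\sum_{j\ne i}v_j$ is a function of the other private variables. It too is constant. Thus $U$ is almost surely a function of $\Pi$.

*Step 2: a change of variables.* Fix $X$, write $u=(\theta,v_1,\dots,v_{N-1})$, and set $v_N=-\sum_{i<N}v_i$. By strong convexity, the map
$$u\longmapsto(g_i(u))_{i=1}^N,\qquad g_i(u)=\nabla F_i(\theta;X_i)-v_i,$$
is a smooth bijection of $\mathbb R^{NL}$. Replacing its last component by $\sum_ig_i(u)=\sum_i\nabla F_i(\theta;X_i)$ makes its derivative block triangular. Its absolute Jacobian determinant is therefore $J(X,\theta)$.

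Let $p_i(\cdot\mid X_i)$ be the density in Assumption 2. The joint law of $(U,W)$ is
$$J(X,\theta)\,du\prod_{i=1}^N\Big[\mathbb P(dX_i)\;p_i\big(g_i(u)\mid X_i\big)\;\mathbb P\big(dW_i\mid X_i,\,g_i=g_i(u)\big)\Big].\tag{6}$$
For fixed $u$, the $i$th bracket involves agent $i$ alone.

*Step 3: removing the Jacobian.* Let $\widetilde{\mathbb P}$ be the probability law whose density with respect to $\mathbb P$ is proportional to $1/J(X,\theta^*)$. This density is positive and bounded, so the two laws are equivalent. It depends only on $W$, so $\Pi_0$ remains independent of $W$.

By (6), the $W_i$ are independent given $U$ under $\widetilde{\mathbb P}$. By Lemma 1 they are independent given $(U,\Pi)$, and by Step 1 they are independent given $\Pi$. Bayes' formula gives
$$\widetilde{\mathbb P}(dX\mid\Pi)\ \propto\ J(X,\theta^*)^{-1}\prod_i\mu_i(dX_i).$$
The left side is the product of its marginals, each of which is absolutely continuous with respect to the corresponding $\mu_i$. Hence $J(\cdot,\theta^*)$ agrees $\bigotimes_i\mu_i$-almost everywhere with a product of functions of the individual $X_i$. This proves (2) for almost all pairs $(X^0,X')$. Continuity extends it to the supports. ∎

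**Proof of Theorem 2.** Fix a tuple $X^0$ of digital datasets and two agents $i\ne j$. Fix digital datasets $X_i'$ and $X_j'$ that are not reorderings of $X_i^0$ and $X_j^0$, respectively. Keeping the other agents at $X^0$ and suppressing them and $\theta$ from the notation, set
$$\Delta(\Omega,b,\theta)=J(X_i',X_j')J(X_i^0,X_j^0)-J(X_i',X_j^0)J(X_i^0,X_j').$$
This function is real-analytic. We show that it is not identically zero.

Let $\omega_l^\top$ be the rows of $\Omega$. Take $\theta=0$, and take $\omega_l=0$ and $b_l=\pi/2$ for $l\ge2$. Only the first feature can then be nonzero, and $\Delta=-\lambda^{2L-2}\delta_i\delta_j$, where
$$\delta_i=\frac{\psi''(0)}{LT_i}\operatorname{Re}\Big[\exp(2\mathrm ib_1)\sum_t\Big(\exp(2\mathrm i\omega_1^\top x'_{i,t})-\exp(2\mathrm i\omega_1^\top x^0_{i,t})\Big)\Big].$$
Distinct multisets have distinct Fourier transforms. Thus $\delta_i$ and $\delta_j$ are nonzero analytic functions of $(\omega_1,b_1)$, and so is their product.

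There are countably many functions $\Delta$. For almost every $(\Omega,b)$, all of them are nonzero at almost every $\theta$. By (6), $\theta^*$ has a density, so almost surely all of them are nonzero at $\theta^*$.

If both $\mu_i$ and $\mu_j$ charged two different multisets, (2) would make one of these functions vanish at $\theta^*$. Hence at most one posterior charges two multisets. The others are concentrated on the true multiset, which almost surely has positive posterior probability.

Finally, for each of the countably many multisets, its probability given $\Pi_0,\dots,\Pi_k$ converges almost surely to its probability given $\Pi$. This proves the last assertion. ∎

## Appendix B. Proof of Theorem 3

The proof first converts a continuous family of candidate inputs into a much larger family of candidate feature angles. It then shows that (2) cannot hold on two such families unless (3) is satisfied.

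If $L<d$, both (3) and (4) are trivial. We assume $L\ge d$, so $\Omega$ is injective.

For $Y\in\mathbb R^{d\times n}$, define the matrix of angles $\alpha(Y)=\Omega Y+b\mathbf 1^\top$. A *trigonometric polynomial* is a Laurent polynomial, with complex coefficients, in the variables $\exp(\mathrm i\alpha_{lt})$. A subspace is *rational* if it has a basis with rational entries.

We use the following result.

**Ax–Schanuel theorem** (Ax, 1971). *Let $f_1,\dots,f_q$ be germs of holomorphic functions of several variables that are linearly independent over $\mathbb Q$ modulo constants. If their Jacobian matrix has generic rank $p$, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_q,\exp f_1,\dots,\exp f_q)\ge q+p .$$

For the next two lemmas, let $\Sigma\subset\mathbb R^{d\times n}$ be a connected real-analytic submanifold of dimension $p\ge1$. Let $\Lambda$ be the linear span of the differences of its points, and put $m=\dim\Lambda$. Let $\mathcal T\subset\mathbb R^{L\times n}$ be the smallest rational subspace containing $\Omega\Lambda$.

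**Lemma 2.** *For every $Y$ in a dense subset of $\Sigma$, there is a real-analytic submanifold $M$ of $\alpha(Y)+\mathcal T$ that passes through $\alpha(Y)$ and has codimension $m-p$ in this affine space. Every trigonometric polynomial that vanishes on $\alpha(\Sigma)$ vanishes on $M$.*

**Proof.** Fix $Y^0\in\Sigma$ and a basis $E_1,\dots,E_q$ of $\mathcal T$ with integer entries. On $\Sigma$, write
$$\alpha(Y)=\alpha(Y^0)+\sum_{r=1}^qf_r(Y)E_r .$$
By minimality of $\mathcal T$, the $f_r$ are linearly independent over $\mathbb Q$ modulo constants. Since $\Sigma$ is connected and analytic, the same is true of their germs. Their Jacobian has rank $p$ because $\Omega$ is injective. They are linear functions of $Y-Y^0\in\Lambda$, so they generate a field of transcendence degree at most $m$.

Apply the Ax–Schanuel theorem to $\mathrm if_1,\dots,\mathrm if_q$ in a complexified chart. The Zariski closure $Z\subset(\mathbb C^*)^q$ of $\exp(\mathrm if(\Sigma))$ is irreducible, and the theorem gives $\dim Z\ge q+p-m$.

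The points of $\Sigma$ that map to the singular locus of $Z$ form a proper analytic subset. Take $Y$ outside this subset. Near $f(Y)$, the set $\{\beta\in\mathbb C^q:\exp(\mathrm i\beta)\in Z\}$ is a complex manifold of dimension $\dim Z$.

The map $z\mapsto1/\bar z$ fixes a Zariski-dense subset of $Z$, so it preserves $Z$. The complex manifold is therefore invariant under conjugation, and its real points form a real-analytic manifold of dimension $\dim Z$. Choose a submanifold of dimension $q+p-m$ through $f(Y)$. Let $M$ be its image under $\beta\mapsto\alpha(Y^0)+\sum_r\beta_rE_r$.

Since the $E_r$ have integer entries, a trigonometric polynomial pulls back to a Laurent polynomial in $\exp(\mathrm i\beta)$. If it vanishes on $\alpha(\Sigma)$, this Laurent polynomial vanishes on $Z$. ∎

**Lemma 3.** *The pair $(\mathcal T,m)$ has the following properties.*

*(a) For every $d$-dimensional subspace $E\subset\mathbb R^L$, the matrices in $\mathcal T$ whose columns all lie in $E$ form a space of dimension at least $m$.*

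*(b) Write $\xi_t$ for column $t$ of $\xi$, and let $\mathcal T^{(t)}=\{\xi_t:\xi\in\mathcal T,\ \xi_1=\dots=\xi_{t-1}=0\}$. If $m\ge dL$, then $\mathcal T^{(t)}$ has codimension less than $d$ in $\mathbb R^L$ for at least $L$ indices $t$.*

**Proof.** (a) For $\Omega'\in\mathbb R^{L\times d}$, consider the linear map $Y\mapsto\Omega'Y\bmod\mathcal T$. In rational bases, its minors are polynomials in $\Omega'$ with rational coefficients. By algebraic independence, a minor that vanishes at $\Omega$ vanishes identically. The kernel at $\Omega$ contains $\Lambda$, so the kernel has dimension at least $m$ for every $\Omega'$. Take the columns of $\Omega'$ to be a basis of $E$.

(b) Filter $\Lambda$ by the number of leading zero columns. Each step lowers the dimension by at most $d$. Hence at least $L$ indices $t$ occur as the position of the first nonzero column of an element of $\Lambda$.

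For such a $t$, the rational space $\mathcal T^{(t)}$ contains $\Omega y$ for some $y\ne0$. If its codimension were at least $d$, a rational $d\times L$ matrix $R$ of rank $d$ would annihilate it, and $\det(R\Omega)=0$. But $\det(R\Omega')$ is a nonzero rational polynomial in $\Omega'$, as the choice $\Omega'=R^\top$ shows. This contradicts algebraic independence. ∎

Call a pair $(\mathcal T,m)$ *admissible* if $\mathcal T$ is rational, $m\ge1$, and both properties of Lemma 3 hold. There are countably many admissible pairs.

We now regard the angles $\alpha=(\alpha_1,\dots,\alpha_N)$, with $\alpha_i\in\mathbb R^{L\times T_i}$, as free variables. With $w_i=2/(LT_i)$, write
$$G_i(\alpha_i)=w_i\cos(\alpha_i)\cos(\alpha_i)^\top,\qquad J(\alpha)=\det\Big(\lambda I+\sum_iG_i(\alpha_i)\Big).$$
Let $V_i$ and $V_j$ be subspaces of the angle spaces of two distinct agents. Define a bilinear form on the symmetric squares $\operatorname{Sym}^2V_i\times\operatorname{Sym}^2V_j$ by
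$$B_\alpha(\xi\xi',\eta\eta')=\partial_\xi\partial_{\xi'}\partial_\eta\partial_{\eta'}\log J(\alpha).$$

**Lemma 4.** *Fix $i\ne j$, admissible pairs $(\mathcal T_i,m_i)$ and $(\mathcal T_j,m_j)$, and integers $0\le c_i<m_i$ and $0\le c_j<m_j$. There is a nonzero trigonometric polynomial such that the following hold at every real $\alpha$ where it does not vanish.*

*(a) If $m_i\ge dL$, the image of $\mathcal T_i$ under the differential $\mathrm dG_i$ has dimension at least $D-dL$.*

*(b) For all subspaces $V_i\subset\mathcal T_i$ and $V_j\subset\mathcal T_j$ of codimensions $c_i$ and $c_j$, the form $B_\alpha$ has rank at least $D-8dL$.*

**Proof.** We find one polynomial for each part and take their product.

(a) Let $t_1<\dots<t_L$ be indices from Lemma 3(b), and let $u_1,\dots,u_L$ be the standard basis of $\mathbb R^L$. Choose $\alpha_i$ with entries near $\pi/2$ so that column $t_r$ of $\cos\alpha_i$ is $\varepsilon^ru_r$ and all other columns are zero.

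If $\xi\in\mathcal T_i$ has zero columns before $t_r$, then
$$-w_i^{-1}\varepsilon^{-r}\,\mathrm dG_i(\xi)\longrightarrow u_r\xi_{t_r}^\top+\xi_{t_r}u_r^\top\qquad(\varepsilon\to0).$$
A symmetric matrix $Q$ orthogonal to all these limits satisfies $Qu_r\perp\mathcal T_i^{(t_r)}$ for every $r$. Such matrices form a space of dimension at most $dL$. For small $\varepsilon>0$, the restriction of $\mathrm dG_i$ to $\mathcal T_i$ therefore has rank at least $D-dL$. A nonzero minor is the required polynomial.

(b) Allow complex angles and complex subspaces. The coefficients of $J^4B_\alpha$ are trigonometric polynomials. Hence the condition $\operatorname{rank}(J^4B_\alpha)<D-8dL$ is Zariski closed in $(\exp(\mathrm i\alpha),V_i,V_j)$. Grassmannians are projective, so its projection to the variables $\exp(\mathrm i\alpha)$ is also Zariski closed. It suffices to find one point outside this projection. We use the point where all angles equal $\pi/2$.

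At this point $J=\lambda^L$ and $G_i(\pi/2+\xi)=w_i\xi\xi^\top+O(\|\xi\|^4)$. Expanding $\log\det$ gives
$$B_\alpha(\xi^2,\eta^2)=-4\lambda^{-2}w_iw_j\operatorname{tr}(\xi\xi^\top\eta\eta^\top).$$
The trace pairing is nondegenerate on complex symmetric matrices. It is thus enough to show that $\operatorname{span}\{\xi\xi^\top:\xi\in V_i\}$ has codimension at most $4dL$, and likewise for $j$. The annihilator of this span is
$$\mathcal Q=\{Q\in\mathbb C^{L\times L}:Q=Q^\top,\ \operatorname{tr}(\xi^\top Q\xi)=0\text{ for all }\xi\in V_i\}.$$

Suppose that $Q\in\mathcal Q$ and that $\operatorname{Re}Q$ is positive definite on a real subspace $E$ of dimension $2d$. Let $\mathcal T_E$ consist of the real matrices in $\mathcal T_i$ with columns in $E$. Splitting $E$ into two $d$-dimensional subspaces and applying Lemma 3(a) gives $s:=\dim\mathcal T_E\ge2m_i$.

The form $\operatorname{tr}(\xi^\top Q\xi')$ has positive definite real part on $\mathcal T_E$, so it is nondegenerate on $\mathcal T_E\otimes\mathbb C$. It can vanish identically only on subspaces of dimension at most $s/2$. Yet it vanishes on $V_i\cap(\mathcal T_E\otimes\mathbb C)$, whose dimension is at least $s-c_i>s/2$. This is a contradiction.

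Applying the same argument to $-Q$, we find that every matrix in the real linear space $\mathcal R=\{\operatorname{Re}Q:Q\in\mathcal Q\}$ has rank less than $4d$.

We finish with the argument of Flanders (1962). Let $R_0\in\mathcal R$ have maximal rank $r$, and choose an orthonormal basis in which $R_0=\operatorname{diag}(A,0)$ with $A$ invertible. For $R\in\mathcal R$ and small $\varepsilon$, the Schur complement of the leading block of $R_0+\varepsilon R$ vanishes. This complement equals $\varepsilon R_{22}+O(\varepsilon^2)$, so $R_{22}=0$. By symmetry, $R$ is determined by its first $r$ rows, and $\dim\mathcal R\le4dL$. Since $\mathcal Q\subset\mathcal R+\mathrm i\mathcal R$, we get $\dim_{\mathbb C}\mathcal Q\le4dL$. ∎

**Proof of Theorem 3.**

*Step 1: the true inputs are generic.* Lemma 4 provides countably many nonzero trigonometric polynomials. Substitute $\alpha_i=\alpha(X_i)$ in any of them. Distinct integer frequency matrices $\kappa$ give distinct frequencies $\Omega^\top\kappa$ in $X$, so the result is a nonzero analytic function of $X$. By Assumptions 1 and 4, almost surely none of these functions vanishes at the true inputs.

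Fix such an outcome for which Theorem 1 holds and $X_i\in\operatorname{supp}\mu_i$ for all $i$. We may assume $|\mathcal S|\ge2$, since otherwise (3) and (4) are immediate.

*Step 2: extending the factorization.* Take $X^0=X$ in (2). As a function of any one $X_i'$, the difference between the two sides is a polynomial of degree at most $L$ in $G_i(X_i')$. By the definition of $\mathcal Y_i$, the identity extends, one agent at a time, to $\prod_i\mathcal Y_i$.

A real-analytic set has a locally finite stratification into connected analytic manifolds (Bierstone and Milman, 1988). For $i\in\mathcal S$, choose a stratum $\Sigma_i\subset\mathcal Y_i$ of dimension $p_i=T_id-e_i\ge1$ whose closure contains $X_i$. Let $(\mathcal T_i,m_i)$ be its admissible pair, and put $c_i=m_i-p_i$. Then
$$0\le c_i<m_i,\qquad c_i\le e_i .$$

Choose points $Y_i\in\Sigma_i$ to which Lemma 2 applies, and put $Y_i=X_i$ for $i\notin\mathcal S$. Take them so close to $X$ that the finitely many relevant polynomials from Lemma 4 remain nonzero at $\bar\alpha=(\alpha(Y_i))_i$.

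For $i\in\mathcal S$, let $M_i$ be the manifold from Lemma 2 and let $V_i$ be its tangent space at $\bar\alpha_i$. For other agents let $M_i=\{\bar\alpha_i\}$. Applying Lemma 2 one agent at a time extends (2) to $\prod_iM_i$. On this product, $\log J$ is therefore a sum of functions of the individual agents.

*Step 3: proof of (3).* Parametrize $M_i$ near $\bar\alpha_i$ as
$$\xi\longmapsto\bar\alpha_i+\xi+\gamma_i(\xi),\qquad\xi\in V_i .$$
Here $\gamma_i$ takes values in a $c_i$-dimensional complement of $V_i$ in $\mathcal T_i$, and $\gamma_i$ and its first derivatives vanish at zero.

Regard $a\in\operatorname{Sym}^2V_i$ as a second-order differential operator $\partial_a$. The condition $\partial_a\gamma_i(0)=0$ defines a subspace $\mathcal K_i$ of codimension at most $c_i$. For $a\in\mathcal K_i$, the chain rule shows that applying $\partial_a$ in the parametrization agrees with applying it in the ambient space.

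By Step 2, all derivatives of $\log J$ on $\prod_iM_i$ that involve two different agents vanish. Thus $B_{\bar\alpha}$ vanishes on $\mathcal K_i\times\mathcal K_j$, and its rank is at most $c_i+c_j$. Lemma 4(b) yields
$$c_i+c_j\ge D-8dL,\tag{7}$$
which implies (3).

*Step 4: proof of (4).* Suppose first that $m_j<dL$ for some $j\in\mathcal S$. Then (7) gives $e_i\ge c_i\ge D-9dL$ for every other $i\in\mathcal S$. Only the $j$th term of (4) can be positive, and it is at most $D$.

Otherwise Lemma 4(a) applies to every $i\in\mathcal S$, and
$$\dim\mathrm dG_i(V_i)\ge D-dL-c_i\ge D-dL-e_i .$$
For distinct $i,j\in\mathcal S$, $\xi\in V_i$ and $\eta\in V_j$, Step 2 gives
$$0=\partial_\xi\partial_\eta\log J(\bar\alpha)=-\operatorname{tr}\big(H^{-1}\mathrm dG_i(\xi)\,H^{-1}\mathrm dG_j(\eta)\big).$$
Since $H$ is positive definite, $\operatorname{tr}(H^{-1}AH^{-1}A')$ is an inner product on real symmetric matrices. The spaces $\mathrm dG_i(V_i)$ are mutually orthogonal for it, so their dimensions sum to at most $D$. This proves (4).

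*Step 5: the size of the lists.* On $[-1,2]^{d\times T_i}$, the sets $\{Y:\Gamma\mathbf m(Y)=0\}$, indexed by the matrix $\Gamma$, form a definable family in the o-minimal structure of restricted analytic functions (van den Dries, 1986). In such a family the number of connected components is uniformly bounded (van den Dries, 1998). Each point of $\mathcal L_i$ is one of these components. The resulting bound depends only on $\mathbf m$, and hence not on the protocol. ∎

## Appendix C. Proof of Theorem 4

**Proof.** Row $l$ has length $L-l+1$, and the lengths sum to $D$. Visit the agents $i\in\mathcal S$ with $D+L-\bar e_i>0$ in turn. Give each of them unused rows until their total length reaches $D+L-\bar e_i$. Each receives total length at most $D+2L-\bar e_i$, so by (5) the rows suffice. Assign the remaining rows arbitrarily. By (1), at most $\bar e_i$ scalars originate at each $i\in\mathcal S$.

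Fix $i\in\mathcal S$, and condition on $\zeta_i$ and on all $W_j$ with $j\ne i$. The dataset $(X_i,y_i)$ still has a density. Since all pivots are positive, the messages of agent $i$ form a real-analytic map $\Psi(X_i,y_i)$, defined on the whole Euclidean space, with at most $\bar e_i$ components. These messages and the conditioned variables determine the rest of the transcript.

Consider the maps $(\Psi,y_i)$ and $(\Psi,y_i,x_{i,t})$ for $1\le t\le T_i$. On an open set of full measure, each has its maximal rank. Within this set, the fibers of $(\Psi,y_i)$ are manifolds of a common dimension
$$p\ge T_id-\bar e_i\ge1 .$$
By the constant rank theorem and Fubini's theorem, the conditional law of $X_i$ given $(\Psi,y_i)$ is absolutely continuous with respect to $p$-dimensional volume on its fiber. It gives no mass to sets of Hausdorff dimension less than $T_id-\bar e_i$.

The map $\Psi$ is invariant under permutations of the samples. Hence the maximal rank of $(\Psi,y_i,x_{i,t})$ does not depend on $t$. If it equaled the maximal rank of $(\Psi,y_i)$, every input would be locally constant on the fibers, contradicting $p\ge1$. Thus each $x_{i,t}$ has nonzero differential along the fibers, and its conditional law has no atoms.

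The posterior $\mu_i$ is a mixture of these conditional laws, and both properties pass to mixtures. Finally, the points at which $\mathcal Y_i$ has local dimension less than $T_id-\bar e_i$ form a set of Hausdorff dimension less than $T_id-\bar e_i$. This set has posterior mass zero, so $e_i\le\bar e_i$ almost surely. ∎
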